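# Iterated weight division and the facets of knapsack polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the weight division of Bhowmik and Jayaswal, when iterated, reaches every nontrivial facet of every binary knapsack polytope. Only one inequality is kept. Each step adds multiples of the variable bounds to it, divides it, and discards its predecessor, including the knapsack constraint itself. For $n$ items with positive integer weights at most the capacity $b$, every valid inequality $cx\le\gamma$ with nonnegative integer data and $\gamma\ge1$ is reached in $\gamma^{O(1)}(nb)^{O(\log n)}$ steps. For the unbounded integer knapsack no bounds need to be added, and every nontrivial facet comes from a single nest of floor functions.

The proof rests on a general result for polytopes in $[0,1]^n$ without integer points. A branching tree of depth $d$, with arbitrary coefficients, can be replaced by $n^{O(d)}$ Chvátal–Gomory cuts, each using only the original constraints and the preceding cut. Conversely, $L$ such cuts give a tree of depth $\lceil\log_2L\rceil$.

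We also show that iterated weight reduction misses some facets, and that one weight inequality with exponentially large weights can require exponentially many divisions. Our bounds count steps, not the digits of the intermediate coefficients.

**Keywords:** Knapsack polytope, Weight division inequalities, Weight reduction inequalities, Chvátal–Gomory cuts, Branching proofs, Facets

## 1 Introduction

Consider items $N=\{1,\dots,n\}$, $n\ge2$, with integer weights $1\le a_j\le b$, where $b$ is an integer capacity. The binary knapsack polytope is the convex hull of the points $x\in\{0,1\}^n$ with $ax\le b$. We call its facets other than $x_j\ge0$ *nontrivial*. Two classical sources of facets are covers (Balas, 1975) and the reduction principle of Weismantel (1997). Complete descriptions are known for special weights, for instance two distinct weights (Weismantel, 1996) or divisible weights (Pochet and Weismantel, 1998). Hojny et al (2020) survey the subject.

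Bhowmik and Jayaswal (n.d.) extended weight reduction and introduced weight division inequalities. They used the two families to describe the polytope when all items of weight at most $b/2$ have the same weight. Both operations turn a knapsack inequality into another knapsack inequality, so they can be repeated. We ask whether repetition produces the facets of an arbitrary knapsack polytope. The answer is yes for division, provided that multiples of the variable bounds may be added between divisions. It is no for reduction.

Chvátal (1973) proved that rounding generates the integer hull of a polytope, but his derivations store many inequalities and add them together. The functions of Blair and Jeroslow (1982) likewise use sums as well as floors. Galesi et al (2015) showed that five stored inequalities suffice to refute any unsatisfiable set of clauses. Their derivations have exponential length and may reread the clauses at any time. Our knapsack derivations keep one inequality and never reread the constraint. They have quasi-polynomial length when $b$ and $\gamma$ are polynomial in $n$.

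The closest work in technique is that of Dadush and Tiwari (2020) and Fleming et al (2021). They turn enumerative or small-coefficient branching proofs into cutting-plane proofs by lifting cuts from faces, as in Cook et al (1987). We lift cuts from a hyperplane without storing a separate inequality for it. We combine this with the bit scaling of Bockmayr et al (1999) and the Diophantine decomposition of Frank and Tardos (1987), which Dadush and Tiwari also use. The resulting simulation keeps one derived inequality and allows arbitrary coefficients. Unlike that of Fleming et al, it is efficient only for shallow trees, and we show that this restriction is necessary.

Section 2 defines chains of cuts and relates them to weight division. Section 3 compares chains with branching trees (Theorem 7). Section 4 proves the results on knapsack facets (Theorems 10 and 11). Section 5 compares division with reduction.

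## 2 Weight division and chains

We treat bounded integer variables along with binary ones. Fix an integer $D\ge1$, and let
$$B=[0,D]^n,\qquad X=\{x\in B\cap\mathbb Z^n: ax\le b\}.$$
The binary case is $D=1$.

The *weight division* of an inequality $\alpha x\le\beta$, $\alpha\ge0$, by a number $m>0$ is
$$\sum_{j:\,\alpha_j\le\beta/2}\Big\lfloor\frac{\alpha_j}{m}\Big\rfloor x_j+\sum_{j:\,\alpha_j>\beta/2}\Big(\Big\lfloor\frac{\beta}{m}\Big\rfloor-\Big\lfloor\frac{\beta-\alpha_j}{m}\Big\rfloor\Big)x_j\le\Big\lfloor\frac{\beta}{m}\Big\rfloor. \tag{1}$$
Every nonnegative integer solution of $\alpha x\le\beta$ satisfies (1). Indeed, it uses at most one unit from the second sum, and a unit of item $j$ leaves capacity $\beta-\alpha_j$ for the first sum. Every coefficient in (1) is at least $\lfloor\alpha_j/m\rfloor$. Up to scaling and the treatment of the weight $\beta/2$, (1) is given by a dual-feasible function of Carlier et al (2007).

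A *row* is an affine function $f(x)=\alpha x-\beta$ with integer data. It stands for the inequality $f\le0$. We call the $\alpha_j$ its coefficients and $\beta$ its right-hand side. For a polytope $P\subseteq B$ and rows $f,g$, we write
$$f\to g\ \text{ over }P\qquad\text{if}\qquad g(x)<1\ \text{ for all }x\in P\text{ with }f(x)\le0.$$
Thus $g\le0$ is a Chvátal–Gomory cut for $P\cap\{f\le0\}$. A *chain* of length $L$ over $P$ is a sequence $f_0\to f_1\to\dots\to f_L$. A chain from the constant row $0$ to the constant row $1$ is a *refutation* of $P$. Let $\ell(P)$ be the least length of a refutation, or $\infty$ if there is none. In particular, $\ell(\emptyset)=1$.

Three facts follow from the definition.

- **(F1)** An integer point of $P$ that satisfies one row of a chain satisfies all later rows.
- **(F2)** A chain over $P$ is a chain over every polytope $P'\subseteq P$. Hence $\ell(P')\le\ell(P)$.
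- **(F3)** $f\to g$ if and only if $1-g\to1-f$. Both say that $P\cap\{f\le0,\ g\ge1\}$ is empty.

**Proposition 1.** *Let $f,g,z$ be rows with $f\to g$ over $P\cap\{z=0\}$. Then there are rationals $\lambda>0$ and $\mu$ such that $g-\lambda f+\mu z<1$ on $P$.*

*Proof.* We may assume $P\ne\emptyset$. The image of $P$ under $(g-1,f,z)$ is a polytope disjoint from the cone $\{(s,t,0):s\ge0,\ t\le0\}$. Separation gives $\kappa,\lambda\ge0$ and $\mu$ with
$$\kappa(g-1)-\lambda f+\mu z<0\quad\text{on }P.$$
Since $P$ is compact, we can perturb the multipliers so that they are rational and $\kappa,\lambda>0$. Now divide by $\kappa$. □

**Proposition 2.** *Suppose $f\to g$ over $B$, where $g$ has nonnegative coefficients. Then $g\le0$ is obtained from $f\le0$ by adding nonnegative multiples of the bounds $-x_j\le0$ and $x_j\le D$, and applying one weight division.*

*Proof.* Apply Proposition 1 with $z=0$ and put $m=1/\lambda$. Then $mg-f<m$ on $B$, so $mg-f-\rho\le0$ on $B$ for some $\rho\in[0,m)$. This inequality is a nonnegative combination of the bounds. Write $g=\alpha x-\beta$. Adding the combination to $f\le0$ gives $m\alpha x\le m\beta+\rho$. All its weights are multiples of $m$, so its weight division by $m$ is $\alpha x\le\beta$. □

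**Example 1.**

(a) Consider the binary knapsack $x_1+x_2+x_3+3x_4+3x_5+4x_6+5x_7+6x_8\le12$ of Bhowmik and Jayaswal. Adding $3(x_1+x_2+x_3)+x_4+x_5\le11$ and dividing by $4$ gives their facet $\sum_jx_j\le5$.

(b) The integer knapsack $4x_1+9x_2\le20$ has the facet $2x_1+5x_2\le10$. One Chvátal–Gomory cut does not give it, because the left side exceeds $11$ at $(0,20/9)$. Division by $9/7$ gives $3x_1+7x_2\le15$, and a further division by $7/5$ gives the facet.

## 3 Chains and branching trees

The following proposition is our main tool. It carries a refutation of a hyperplane section in the low-order part of a row, while the high-order part remembers the hyperplane.

**Proposition 3.** *Let $z$ be a row, and let $f_0\to\dots\to f_L$ be a refutation of $P\cap\{z=0\}$. Then there is a chain of length $L$ over $P$ from $z$ to $z+1$. Its intermediate rows are $M_iz+f_i$, where the integers $M_i$ can all be made arbitrarily large.*

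*Proof.* By Proposition 1 there are $\lambda_i>0$ and $\mu_i$ with
$$f_i-\lambda f_{i-1}+\mu_iz<1\quad\text{on }P \tag{2}$$
for $\lambda=\lambda_i$. By compactness, there is $\eta>0$ such that (2) holds for every $i$ and every $\lambda\in[\lambda_i,\lambda_i+\eta]$.

Choose an integer $M_0$ and define $M_i=\lceil\lambda_iM_{i-1}+\mu_i\rceil$. All $M_i$ tend to infinity with $M_0$, so we may assume that they exceed $1/\eta$. Then $\lambda=(M_i-\mu_i)/M_{i-1}$ lies in $[\lambda_i,\lambda_i+\eta]$, and
$$(M_iz+f_i)-\lambda(M_{i-1}z+f_{i-1})=f_i-\lambda f_{i-1}+\mu_iz<1\quad\text{on }P.$$
Hence the rows $M_iz+f_i$ form a chain from $M_0z$ to $M_Lz+1$.

The first row can be replaced by $z$, which defines the same halfspace. The last can be replaced by $z+1$, because $M_Lz+1<1$ and $z+1<1$ are the same condition. □

**Proposition 4.** *Suppose a row $y$ takes at most $H$ integer values on $P$, and $\ell(P\cap\{y=t\})\le T$ for each such value $t$. Then $\ell(P)\le HT+2$.*

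*Proof.* Assume $P\neq\emptyset$, and put $t_1=\lfloor\max_Py\rfloor$ and $t_0=\lceil\min_Py\rceil$. Start with $0\to y-t_1$. Apply Proposition 3 to $z=y-t$ for $t=t_1,t_1-1,\dots,t_0$. We arrive at $y-t_0+1$. No point of $P$ satisfies this row, so one more step gives the row $1$. □

Define $C(W)=2nD\,(2+\log_2(nDW))$ for integers $W\ge1$.

**Proposition 5.** *Let $\pi=\alpha x-\beta$ be a row with $\|\alpha\|_\infty\le W$. Over $P$ there are*

*(i) a chain from $0$ to $\pi$ of length at most $C(W)\,\ell(P\cap\{\pi\ge1\})$, and*

*(ii) a chain from $\pi$ to $1$ of length at most $C(W)\,\ell(P\cap\{\pi\le0\})$,*

*whenever the respective bound is finite.*

*Proof.* Part (ii) follows by applying (i) to $1-\pi$ and using (F3). For (i), put $T=\ell(P\cap\{\pi\ge1\})$.

If $\beta>nDW$, then $0\to\pi$. If $\beta<-nDW$, then $\pi\ge1$ on $B$, so we refute $P$ and append $1\to\pi$. Otherwise put $J=\lfloor\log_2(nDW)\rfloor+1$ and, with floors taken componentwise,
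$$z_i=\lfloor\alpha/2^i\rfloor x-\lfloor\beta/2^i\rfloor\qquad(0\le i\le J).$$
On $B$ we have $z_J\le1$, and $z_i\le2z_{i+1}+nD$ for $i<J$. Hence $0\to z_J-nD$ and $z_{i+1}\to z_i-nD$.

If $x\in B$ and $z_i(x)\ge1$, then
$$\alpha x\ge2^i\lfloor\alpha/2^i\rfloor x\ge2^i(\lfloor\beta/2^i\rfloor+1)\ge\beta+1.$$
So $\ell(P\cap\{z_i=t\})\le T$ for $t\ge1$, by (F2). Proposition 3 therefore leads from $z_i-nD$ to $z_i$ in at most $nDT$ steps. Doing this for $i=J,\dots,0$, we reach $z_0=\pi$ in at most $(J+1)(1+nDT)\le C(W)T$ steps. □

Joining the two chains refutes $P$ at a cost that depends on $W$. We next remove this dependence.

**Proposition 6.** *There is a number $\Gamma=O(n^3D\log(nD))$ such that, for every polytope $P\subseteq B$ and every row $\pi$,*
$$\ell(P)\le\Gamma\cdot\max\{\ell(P\cap\{\pi\le0\}),\ \ell(P\cap\{\pi\ge1\})\}.$$

*Proof.* Let $T$ be the maximum, which we may assume finite. Put $Q=(4nD)^n$ and $C=C((n+4)Q)$. We construct rows $z_1,z_2,\dots$ and real numbers $\kappa_1,\kappa_2,\dots$, and write
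$$P_i=P\cap\{z_1=\dots=z_i=0\},\qquad \pi_i=\pi-\sum_{j\le i}\kappa_jz_j=\alpha^ix-\beta^i.$$
Note that $\pi_i=\pi$ on $P_i$.

Stop if $A:=\|\alpha^i\|_\infty\le4Q$. Otherwise, Dirichlet's approximation theorem gives an integer $q\in[1,Q]$ and $v\in\mathbb Z^n$ with
$$\|q\alpha^i/A-v\|_\infty\le\frac1{4nD}.$$
In particular, $\|v\|_\infty\le Q$. Put $\kappa_{i+1}=A/q>4$ and $z_{i+1}=vx-t$, where $t$ is an integer nearest to $\beta^i/\kappa_{i+1}$.

The vector $\alpha^{i+1}$ vanishes wherever $\alpha^i_j\in\{0,A,-A\}$. Its support is therefore smaller than that of $\alpha^i$, and the construction stops at some $k\le n$.

On $B$ we have $|\pi_i/\kappa_{i+1}-z_{i+1}|\le\frac14+\frac12$. Consequently, on $P_i$,
$$z_{i+1}\ge1\ \Rightarrow\ \pi\ge1,\qquad z_{i+1}\le-1\ \Rightarrow\ \pi\le0.$$
Over $P_i$, pass from $0$ to $z_{i+1}$ by Proposition 5(i), then to $z_{i+1}+1$ by Proposition 3, and then to $1$ by Proposition 5(ii). This gives
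$$\ell(P_i)\le2CT+\ell(P_{i+1}).$$

Finally, $\pi-\sum_{j\le k}\lfloor\kappa_j\rfloor z_j$ is a row that equals $\pi$ on $P_k$. Its coefficients have absolute value at most $4Q+kQ$. Proposition 5 gives $\ell(P_k)\le2CT$. Hence $\ell(P)\le2(n+1)CT$, and $C=O(n^2D\log(nD))$. □

A *branching tree* for $P$ is a binary tree with $P$ at the root. Each inner node splits its polytope by a disjunction $\pi\le0$ or $\pi\ge1$, for an arbitrary row $\pi$, and every leaf polytope is empty. These are the Stabbing Planes refutations of Beame et al (2018). Let $d(P)$ be the least depth of such a tree.

**Theorem 7.** *For every polytope $P\subseteq[0,1]^n$ without integer points,*
$$d(P)\le\lceil\log_2\ell(P)\rceil\qquad\text{and}\qquad\ell(P)\le n^{O(d(P))}.$$

*Proof.* Branching on all variables shows that $d(P)$ is finite. Proposition 6 and induction on the depth give $\ell(P)\le\Gamma^{d(P)}$.

For the first inequality, perform binary search on a refutation $f_0\to\dots\to f_L$. Maintain indices $i<j$ such that $f_i\le0$ and $f_j\ge1$ on the current polytope, starting with $i=0$ and $j=L$. Branch on a middle row and update $i$ or $j$. After at most $\lceil\log_2L\rceil$ branchings we have $j=i+1$, and the polytope is empty. □

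Say that $P$ has a refutation of length $L$ with *memory* $s$ if there are sets $R_0=\emptyset,R_1,\dots,R_L$ of at most $s$ rows each, such that $1\in R_L$ and each row of $R_t$ is less than $1$ on $\{x\in P:f(x)\le0\ \forall f\in R_{t-1}\}$.

**Corollary 8.** *If $P\subseteq[0,1]^n$ has a refutation of length $L\ge2$ with memory $s$, then $\ell(P)\le n^{O(s\log L)}$.*

*Proof.* Following Beame et al (2018), perform the same binary search, branching on all rows of the middle set. Maintain that all rows of $R_i$ are at most $0$ and some row of $R_j$ is at least $1$. This gives $d(P)\le s\lceil\log_2L\rceil$. □

Thus a refutation of quasi-polynomial length and polylogarithmic memory can be replaced by one of quasi-polynomial length and memory one.

## 4 Facets of knapsack polytopes

In this section $cx\le\gamma$ is valid for $X$, with $c\in\mathbb Z^n_+$ and an integer $\gamma\ge1$. Every nontrivial facet has this form, because $\operatorname{conv}(X)$ is full-dimensional and down-monotone. The unit vectors lie in $X$, so $c_j\le\gamma$. Put
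$$u=ax-b,\qquad w=cx-\gamma,\qquad V=B\cap\{u\le0,\ w\ge1\}.$$

**Proposition 9.** $\ell(V)\le(nb)^{O(\log n)}$.

*Proof.* Replacing $D$ by $\min\{D,b\}$ changes neither $X$ nor $V$, so assume $D\le b$. For $I\subseteq N$ write $a_Ix=\sum_{j\in I}a_jx_j$, and similarly $c_Ix$. For $t\in\{0,\dots,b\}$ define
$$\operatorname{opt}(I,t)=\max\{c_Ix:x\in B\cap\mathbb Z^n,\ a_Ix\le t\},$$
$$V(I,t)=\{x\in B:a_Ix\le t,\ c_Ix\ge\operatorname{opt}(I,t)+1\}.$$
Then $V\subseteq V(N,b)$. Let $T_k$ be the maximum of $\ell(V(I,t))$ over all $t$ and all nonempty $I$ with $|I|\le2^k$.

The variable $x_j$ takes no integer value on $V(\{j\},t)$. Hence $T_0\le2$ by Proposition 4.

For larger $I$, split it into halves $I_1,I_2$. Fix $s\in\{0,\dots,t\}$ and consider the section $V(I,t)\cap\{a_{I_1}x=s\}$. Its part with $c_{I_1}x\ge\operatorname{opt}(I_1,s)+1$ lies in $V(I_1,s)$. Its part with $c_{I_1}x\le\operatorname{opt}(I_1,s)$ lies in $V(I_2,t-s)$, because
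$$\operatorname{opt}(I,t)\ge\operatorname{opt}(I_1,s)+\operatorname{opt}(I_2,t-s).$$
Propositions 6 and 4 give $T_k\le(b+1)\Gamma T_{k-1}+2$. Take $k=\lceil\log_2n\rceil$. □

**Remark 1.** Facets of 0/1 polytopes have integer descriptions with $O(n\log n)$ digits per coefficient. By Propositions 5(i) and 9, every nontrivial facet of a binary knapsack polytope is therefore reached by a chain of length $(nb)^{O(\log n)}$ over $B\cap\{ax\le b\}$. Such a chain may reuse the knapsack constraint at every step.

Over $B$ the constraint cannot be reused. By (F1), a chain that once admits an integer point with $w\ge1$ can never reach $w$. We therefore rotate $u$ into $w$ in small increments.

**Theorem 10.** *There is a chain over $B$ from $ax-b$ to $cx-\gamma$ of length at most $(D\gamma)^{O(1)}(nb)^{O(\log n)}$. With $E=b+(b+1)\gamma+1$, each of its rows $\alpha x-\beta$ other than the last satisfies*
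$$0<\beta<E\alpha_j\qquad\forall j\in N. \tag{3}$$
*In particular, every nontrivial facet of a binary knapsack polytope is obtained from the knapsack inequality by repeatedly adding multiples of the bounds and applying weight division.*

*Proof.* The last sentence follows from the rest by Proposition 2.

Let $0=\tau_0<\tau_1<\dots<\tau_k=b+1$ be all fractions in $[0,b+1]$ with denominator at most $\gamma$. Write $\tau_i=q_i/p_i$ in lowest terms and put $h_i=p_iu+q_iw$. Then $h_0=u$. Moreover, $h_k=u+(b+1)w\to w$, because $u\ge-b$ on $B$. Let $R$ be the maximum of all $|h_i|$ on $B$. Both $k$ and the integer $R$ are bounded by a polynomial in $n,D,b,\gamma$.

It remains to connect two consecutive rows $h=h_i$ and $h'=h_{i+1}$. Define
$$g_t=(R+1)h+th'\qquad(t=0,1,2,\dots).$$

**Claim 10.1.** *Let $x\in B\setminus V$, and suppose that $u(x)$ and $w(x)$ are integers. Then $g_t(x)\notin\{1,\dots,R\}$.*

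*Proof.* It suffices to show that, at $x$,
$$h\le0\Rightarrow h'\le0\qquad\text{and}\qquad h\ge1\Rightarrow h'\ge0,$$
for then $g_t\le0$ or $g_t\ge R+1$. There are three cases.

1. If $w\ge1$, then $u\ge1$ because $x\notin V$. Both $h$ and $h'$ are positive.
2. If $w=0$, both have the sign of $u$.
3. If $w<0$, then $|w|\le\gamma$. The function $\tau\mapsto u+\tau w$ is decreasing, and its root $u/|w|$ has denominator at most $\gamma$. The root is therefore not strictly between $\tau_i$ and $\tau_{i+1}$, and both implications follow. □

**Claim 10.2.** *For $e\in\{1,\dots,R\}$ we have $\ell(B\cap\{g_t=e\})=O(n^2D^2b\gamma\,\ell(V))$.*

*Proof.* On $B$, the rows $u$ and $w$ take at most $nDb+1$ and $nD\gamma+1$ integer values. By Claim 10.1, fixing both at integer values in $B\cap\{g_t=e\}$ gives a subset of $V$. Apply (F2), and then Proposition 4 twice. □

Now start with $h\to g_0$. Since $h'\le R$ on $B$, we have $g_{t-1}\to g_t-R$. Apply Proposition 3 to $z=g_t-e$ for $e=R,R-1,\dots,1$, using the refutations of Claim 10.2. This leads from $g_t-R$ to $g_t$.

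Continue until $t=R(R+1)+1$. Every point of $B$ with $g_t\le0$ then satisfies
$$th'\le-(R+1)h\le R(R+1)<t.$$
Hence $g_t\to h'$.

The whole chain has length at most $\ell(V)$ times a polynomial in $n,D,b,\gamma$. Proposition 9 gives the stated bound.

To verify (3), note that each row $h_i$, and each row $g_t-e$ with $0\le e\le R$, has the form
$$A(u+\tau w)-e,\qquad A>e\ge0,\quad 0\le\tau\le b+1.$$
Its coefficients are at least $A$, and its right-hand side $A(b+\tau\gamma)+e$ lies strictly between $0$ and $AE$. So it satisfies (3). Every other row, apart from $w$, has the form $Mz+f$, where $z$ is one of these rows and $f$ belongs to a fixed refutation. The conditions (3) are strict and homogeneous, so they hold once $M$ is large enough. Proposition 3 allows this choice. □

For the unbounded knapsack set $X_\infty=\{x\in\mathbb Z^n_+:ax\le b\}$, division alone suffices.

**Theorem 11.** *Let $cx\le\gamma$ be valid for $X_\infty$, with $c\in\mathbb Z^n_+\setminus\{0\}$ and integer $\gamma$. There are positive rationals $m_1,\dots,m_L$, with $L\le\gamma^{O(1)}(nb)^{O(\log n)}$, such that*
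$$F(t)=\Big\lfloor\cdots\big\lfloor\lfloor t/m_1\rfloor/m_2\big\rfloor\cdots/m_L\Big\rfloor \tag{4}$$
*satisfies $F(a_j)\ge c_j$ for all $j$, and $F(b)\le\gamma$.*

*Suppose also that each variable is positive at some point of $X_\infty$ with $cx=\gamma$, as holds for every nontrivial facet. Then equality holds throughout, and successive weight division of $ax\le b$ by $m_1,\dots,m_L$ gives exactly $cx\le\gamma$.*

*Proof.* Apply Theorem 10 with $D=E$, so that $X=X_\infty$. Let $\alpha^ix-\beta^i$, $0\le i\le L$, be the chain, and put
$$1/m_i=\max_j\ \alpha^i_j/\alpha^{i-1}_j>0.$$
By (3), the point whose only nonzero coordinate is $x_j=\beta^{i-1}/\alpha_j^{i-1}$ lies in $B$. It satisfies row $i-1$, so row $i$ is less than $1$ there. Taking the maximizing $j$ gives $\beta^{i-1}/m_i<\beta^i+1$. Therefore
$$\lfloor\alpha^{i-1}_j/m_i\rfloor\ge\alpha^i_j\quad\forall j,\qquad\lfloor\beta^{i-1}/m_i\rfloor\le\beta^i.$$
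The first assertion follows by induction, since floors are monotone.

Let $c'x\le\gamma'$ be either $\sum_jF(a_j)x_j\le F(b)$ or the result of the successive weight divisions. Both are valid for $X_\infty$. Both have $c'\ge c$ and $\gamma'\le\gamma$, since the coefficients in (1) are at least the plain floors. At any point of $X_\infty$ with $cx=\gamma$,
$$\gamma=cx\le c'x\le\gamma'\le\gamma.$$
Under the additional hypothesis, this forces $\gamma'=\gamma$ and $c'=c$. □

**Corollary 12.** *Let $b\ge2$. Let $G:\{0,\dots,b\}\to\mathbb Z_+$ be nonzero and superadditive, with $G(t)+G(b-t)=G(b)$ for all $t$. Then $G$ coincides on its domain with a function of the form (4).*

*Proof.* Take $n=b$, $a_j=j$, $c_j=G(j)$ and $\gamma=G(b)$. The inequality $cx\le\gamma$ is valid because $G$ is superadditive and nonnegative. It is tight when items $j$ and $b-j$ are packed together, and when item $b$ is packed alone. Apply Theorem 11, and note that $G(0)=F(0)=0$. □

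Up to scaling, these functions $G$ are the rational maximal dual-feasible functions on $\{0,\dots,b\}$ used in bin packing. Composition of floors thus generates all of them, without taking sums.

## 5 Weight reduction versus weight division

We need only the following properties of weight inequalities, weight reduction inequalities (Weismantel, 1997) and $(S,\delta)$ inequalities (Bhowmik and Jayaswal, n.d.). Each is formed from a knapsack inequality $\alpha x\le\beta$ and is valid for its binary solutions. It uses a pack $\Pi\subseteq N$ with slack $r=\beta-\sum_{j\in\Pi}\alpha_j\ge0$, a set $S\subseteq\Pi$ of items of equal weight, and a number $\delta\in[0,r]$.

Its coefficient is $\alpha_j$ on $\Pi\setminus S$, is $\alpha_j-\delta$ on $S$, and is at most $\max\{\alpha_j-r,0\}$ outside $\Pi$. Its right-hand side is $\beta-r-|S|\delta$, so it is tight at $\Pi$. We call all these inequalities *reductions*.

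**Proposition 13.** *The binary knapsack $\sum_{j=1}^{16}2jx_j\le137$ has the facet $\sum_{j=1}^{16}jx_j\le68$. No finite sequence of reductions implies this facet over the linear relaxation. This holds even if each reduction may start from any knapsack inequality implied by the relaxation and all earlier reductions.*

*Proof.* Validity is clear. For the facet property, suppose that $\sum_{j\in T}d_j$ is the same for all sets $T\subseteq\{1,\dots,16\}$ with sum $68$.

Unions of four pairs $\{i,17-i\}$ show that $d_i+d_{17-i}$ is constant. For $i,j\in\{1,\dots,7\}$ with $|i-j|\ge2$, complete $\{i+1,17-i,j,16-j\}$ by two untouched pairs. This gives $d_{i+1}-d_i=d_{j+1}-d_j$. So for some $\lambda$, the difference $d_j-\lambda j$ is a constant $e$ on $\{1,\dots,8\}$ and a constant $e'$ on $\{9,\dots,16\}$. The sets $\{10,13,14,15,16\}$ and $\{1,9,13,14,15,16\}$, and a union of four pairs, give $5e'=e+5e'=4e+4e'$. Hence $e=e'=0$, as required.

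The facet is centrally symmetric about $p=(\frac12,\dots,\frac12)$, so $p$ lies in its relative interior. For small $\varepsilon>0$, the point $p_\varepsilon=(1+\varepsilon)p$ lies in the linear relaxation and violates the facet.

Suppose a finite sequence of reductions implies the facet. Then some reduction $g\le0$ is the first to cut off $p_\varepsilon$ for arbitrarily small $\varepsilon$. It is valid and has $g(p)\ge0$, so it is a positive multiple of the facet inequality. Its coefficients are therefore positive and distinct. Hence $|S|\le1$, and $\alpha_j>r$ outside $\Pi$. Since $\Pi$ is tight, the indices outside $\Pi$ sum to $68$, and so there are at least five of them.

Let $f\le0$ be the inequality from which $g$ was formed. For the values of $\varepsilon$ just considered, $f(p_\varepsilon)\le0$, and
$$g(p_\varepsilon)\le f(p_\varepsilon)-\tfrac52r+r+\delta\le0.$$
This is a contradiction. □

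Division does reach every facet, but it can be slow when the weights are large. Gocht et al (2019) proved a related lower bound on simulating a saturation step by divisions. The shrinking argument below is in the manner of Chvátal et al (1989).

**Proposition 14.** *For every $k\ge1$ there is a binary knapsack with $n=2k+2$ items and capacity $3\cdot2^k-1$ that has a facet with the following properties.*

*(i) It is a weight inequality.*

*(ii) Every chain over $[0,1]^n$ from the knapsack row to it has length at least $(2^k-1)/5$.*

*(iii) A chain of length $O(n^2)$ over the linear relaxation reaches it.*

*Proof.* Use the variables $s$, $z$, and $x_i,y_i$ for $0\le i<k$. Put $\sigma=s+\sum_i2^i(x_i+y_i)$. The knapsack and the target inequality are
$$\sigma+2^{k+1}z\le3\cdot2^k-1,\qquad \sigma+2^kz\le2^{k+1}-1. \tag{5}$$
The target is the weight inequality of the pack consisting of all items but $z$, whose slack is $2^k$. On binary points, both inequalities say that $z=0$ or $\sigma\le2^k-1$.

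The target is tight at that pack, and at each set consisting of $z$ and one item from every pair $\{x_i,y_i\}$. It is also tight at the sets
$$T_i=\{z,s\}\cup\{x_j:j\ne i\}\cup\{y_j:j<i\}.$$
An equation satisfied by all these points gives $x_i$ and $y_i$ a common coefficient $d_i$, with $d_i=d_s+\sum_{j<i}d_j$. Thus $d_i=2^id_s$, and the pack gives $d_z=2^kd_s$. The target therefore defines a facet, which proves (i).

For (ii), (F1) shows that every row $\alpha x-\beta$ of the chain has the same binary solutions as (5). The set $\{z,s,y_i\}\cup\{x_j:j\ne i\}$ is infeasible, while $T_i$ is feasible. Hence
$$\alpha_{y_i}\ge1+\sum_{j<i}\alpha_{y_j},$$
and so $\alpha_{y_i}\ge2^i$. Since $\{y_0,\dots,y_{k-1}\}$ is feasible, $\beta\ge M:=2^k-1$.

Put $\theta=M/(M+1)$. If a point $p\in[0,1]^n$ satisfies one row, the next row has $\alpha p<\beta+1$. Since $\theta(\beta+1)\le\beta$, the point $\theta p$ satisfies that next row.

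Start with the point that has $z=\frac12$ and all other coordinates $1$. It satisfies the knapsack row, and there the left side of the target is at least $\frac54$ times its right side. A chain of length $L$ thus has $\theta^L\le\frac45$. This gives $L\ge M\ln\frac54\ge M/5$.

For (iii), the target holds at every point of the linear relaxation with $z\in\{0,1\}$. By Proposition 4, the part of the relaxation that violates it by at least $1$ has a refutation of length at most $2$. Apply Proposition 5(i) with $W=2^k$. □

## 6 Conclusions and future directions

Weight division, together with the variable bounds, generates every nontrivial facet of every binary knapsack polytope while keeping a single inequality. Weight reduction does not, even when all earlier inequalities are kept. For polytopes in the unit cube without integer points, the least branching depth determines the logarithm of the shortest chain refutation up to a factor $O(\log n)$.

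Our construction starts from a known target inequality and is not a separation algorithm. Three questions remain open. Can the factor $(nb)^{O(\log n)}$ be made polynomial? Is the factor $\gamma^{O(1)}$ necessary when $b$ is polynomial in $n$? How small can the intermediate coefficients be kept?

## References

Balas E (1975) Facets of the knapsack polytope. Mathematical Programming 8:146–164

Beame P, Fleming N, Impagliazzo R, et al (2018) Stabbing planes. In: Innovations in Theoretical Computer Science. arXiv:1710.03219

Bhowmik S, Jayaswal S (n.d.) Weight reduction inequalities revisited. Manuscript

Blair CE, Jeroslow RG (1982) The value function of an integer program. Mathematical Programming 23:237–273

Bockmayr A, Eisenbrand F, Hartmann M, Schulz AS (1999) On the Chvátal rank of polytopes in the 0/1 cube. Discrete Applied Mathematics 98:21–27

Carlier J, Clautiaux F, Moukrim A (2007) New reduction procedures and lower bounds for the two-dimensional bin packing problem with fixed orientation. Computers & Operations Research 34:2223–2250

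Chvátal V (1973) Edmonds polytopes and a hierarchy of combinatorial problems. Discrete Mathematics 4:305–337

Chvátal V, Cook W, Hartmann M (1989) On cutting-plane proofs in combinatorial optimization. Linear Algebra and its Applications 114/115:455–499

Cook W, Coullard CR, Turán G (1987) On the complexity of cutting-plane proofs. Discrete Applied Mathematics 18:25–38

Dadush D, Tiwari S (2020) On the complexity of branching proofs. In: 35th Computational Complexity Conference

Fleming N, Göös M, Impagliazzo R, et al (2021) On the power and limitations of branch and cut. In: 36th Computational Complexity Conference. arXiv:2102.05019

Frank A, Tardos É (1987) An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7:49–65

Galesi N, Pudlák P, Thapen N (2015) The space complexity of cutting planes refutations. In: 30th Conference on Computational Complexity

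Gocht S, Nordström J, Yehudayoff A (2019) On division versus saturation in pseudo-Boolean solving. In: 28th International Joint Conference on Artificial Intelligence

Hojny C, Gally T, Habeck O, et al (2020) Knapsack polytopes: a survey. Annals of Operations Research 292:469–517

Pochet Y, Weismantel R (1998) The sequential knapsack polytope. SIAM Journal on Optimization 8(1):248–264

Weismantel R (1996) Hilbert bases and the facets of special knapsack polytopes. Mathematics of Operations Research 21(4):886–904

Weismantel R (1997) On the 0/1 knapsack polytope. Mathematical Programming 77:49–68
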